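# Finitary Polymorphisms Do Not Determine the Complexity of Constraint Satisfaction over Saturated Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polymorphisms of a finite or $\omega$-categorical structure determine the complexity of its constraint satisfaction problem (CSP). Bodirsky, Hils and Martin extended the underlying preservation theorem to suitably saturated templates, using polymorphisms of infinite arity. They asked whether finite arities suffice when the template has a model-complete core theory.

We show that they do not, and that finitary polymorphisms fail to determine even the complexity. There are two saturated structures with model-complete core theories and the same finitary polymorphisms, such that one has a CSP in P and the other an NP-complete CSP.

Our main result is that the same gap occurs, without the core property, among the first-order reducts of $(\mathbb R;+,1)$. The construction also shows that every problem in NP is polynomial-time Turing equivalent to the CSP of finitely many relations, each a finite union of rational affine subspaces. Unless P = NP, linear constraints therefore have no complexity dichotomy, even in the absence of order.

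## 1. Introduction

Let $\mathfrak A$ be a structure with finitely many relations. An instance of the *constraint satisfaction problem* $\mathrm{CSP}(\mathfrak A)$ is a finite conjunction of atomic formulas, and the task is to decide whether it has a solution in the *template* $\mathfrak A$. The universal-algebraic approach starts from the principle that templates with the same polymorphisms have polynomial-time equivalent CSPs. This holds for finite templates [13] and for $\omega$-categorical ones [10], where every relation preserved by the polymorphisms has a primitive positive (pp) definition.

Many basic problems, such as solving linear equations over the reals, have no $\omega$-categorical template. Bodirsky, Hils and Martin [5] showed how to reach them. Every CSP has a highly saturated template in which a first-order definable relation is pp-definable exactly when the polymorphisms of arity $\omega$ preserve it. Any saturated structure of cardinality $2^\omega$ has this property, so the first-order reducts of $(\mathbb R;+,1)$ have it as they stand.

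They also gave saturated structures in which finitary polymorphisms do not characterize pp-definability. A failure of definability need not affect complexity, however, so the principle itself might have survived. We show that it does not.

**Model-complete cores.** The closing question of [5] is whether finitary polymorphisms characterize pp-definability in templates that are existential-positively closed (epc), or epc and saturated, or have a model-complete core theory. The answer is negative under all these assumptions together (Theorem 3.3). Moreover, adding one definable relation that is preserved by all finitary polymorphisms can turn a CSP in P into an NP-complete one. A variant gives two such CSPs that are inequivalent without any complexity-theoretic assumption (Corollary 3.4).

The idea is as follows. A finitary polymorphism acts on finitely many tuples at a time. It therefore preserves a relation $R$ whenever infinitely many pp-definable subsets of $R$ omit pairwise disjoint slices of $R$. We arrange that the $j$th subset takes at least $2^j$ variables to define. A short instance must then omit one of the first few slices wherever it imitates $R$. The slices are chosen so that these omissions give away the solution.

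**Linear constraints.** Our main result, Theorem 4.6, carries out this plan with Boolean combinations of linear equations. For every $L\in\mathrm{NP}$ we construct two finite languages that differ in one relation. The first uses no negation, and its CSP is polynomial-time Turing equivalent to $L$. The second has a CSP in P, yet all its finitary polymorphisms preserve the first. The same formulas work over $\mathbb Z$, $\mathbb Q$, $\mathbb R$ and $\mathbb C$.

The difficulty is that $(\mathbb R;+,1)$ is strongly minimal. It has no intervals or congruence classes with which to keep different kinds of variables apart, and no pairing function. An instance may use any variable in any role, and all such unintended instances must remain easy.

**Applications.** We obtain two uncountably categorical, saturated reducts of $(\mathbb R;+,1)$ with the same finitary polymorphisms, one with a CSP in P and one with an NP-complete CSP. If $\mathrm P\ne\mathrm{NP}$, then some negation-free linear language has an NP-intermediate CSP, and tractability of such languages is undecidable.

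**Related work.** Dichotomies are known for the first-order expansions of $(\mathbb R;+,1)$ [6], a result restated in terms of a binary polymorphism in [5]. They are also known for reducts of $(\mathbb Z;+,1)$ that contain addition [8], for semilinear languages that contain addition [16], and for reducts of $(\mathbb Z;<)$ [9]. These results belong to a programme of classifying numeric CSPs [7, 15]. Our theorem shows that, unless P = NP, the presence of addition cannot be dropped from the first three.

Bodirsky and Grohe [4] proved that every decision problem is polynomial-time Turing equivalent to the CSP of some infinite template. Among $\omega$-categorical templates, arbitrarily hard CSPs occur in the presence of non-trivial polymorphism identities [12], and undecidable ones occur in the presence of stability [3]. In those two settings the polymorphisms still determine the complexity.

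We borrow several ideas. Lemma 2.2 isolates the mechanism of the example in [5, Proposition 3.9(2)]. Lemma 2.3 combines Carter–Wegman hashing [11] with a pruning argument of the kind used for approximable sets [2]. Encoding a language by forbidden labelled paths is in the spirit of [4]. Simulating computations by additions in positional notation is in the spirit of [14].

## 2. Preliminaries

### 2.1. Structures and polymorphisms

All templates have finite relational signatures. Equalities in instances are removed by identifying variables. A formula is *existential positive* (ep) if it is built from atoms by $\exists,\wedge,\vee$, and *primitive positive* if it also avoids $\vee$. A *finitary polymorphism* of $\mathfrak A$ is a homomorphism $\mathfrak A^k\to\mathfrak A$ with $1\le k<\omega$. We write $\mathrm{Pol}(\mathfrak A)$ for the set of these.

A theory $T$ is a *model-complete core theory* if all homomorphisms between its models are elementary embeddings. By [5, Theorem 4.15], this holds iff every formula is equivalent modulo $T$ to an ep-formula. It also holds iff every model is *epc for $T$*, meaning that its homomorphisms to models of $T$ reflect ep-formulas.

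The following is a special case of [5, Lemma 2.1].

**Lemma 2.1.** *Let $\mathfrak A$ be infinite and saturated. If every pp-formula that holds of each of the tuples $\bar a_1,\dots,\bar a_k$ also holds of $\bar b$, then some $k$-ary polymorphism maps $(\bar a_1,\dots,\bar a_k)$ to $\bar b$.*

We say that subsets $R_0,R_1,\dots$ of a relation $R$ *exhaust* $R$ if each tuple of $R$ is missing from at most one $R_j$.

**Lemma 2.2.** *Suppose that $R$ is exhausted by relations $R_0,R_1,\dots$ that are pp-definable in $\mathfrak A$. Then $R$ is ep-definable and $\mathrm{Pol}(\mathfrak A,R)=\mathrm{Pol}(\mathfrak A)$. If $\mathrm{CSP}(\mathfrak A)$ is in NP, then so is $\mathrm{CSP}(\mathfrak A,R)$.*

*Proof.* Any finitely many tuples of $R$ lie in a common $R_j$. A polymorphism maps them into $R_j\subseteq R$. Also $R=R_0\cup R_1$, so an algorithm may guess, for each $R$-constraint, which of two fixed pp-formulas replaces it. ∎

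### 2.2. Linear languages

A *linear formula* is a Boolean combination of equations $\sum_i a_ix_i=b$ with $a_i,b\in\mathbb Z$. It is *positive* if it uses no negation. A *linear language* $\Gamma$ is a finite set of linear formulas. It defines a template $(G;\Gamma)$ on every abelian group $G$ that contains $\mathbb Z$ as a subgroup.

The structure $(\mathbb R;+,1)$ is strongly minimal and saturated, and hence so is each of its reducts $(\mathbb R;\Gamma)$. In particular these reducts are uncountably categorical.

### 2.3. Recovering a word from excluded values

**Lemma 2.3.** *For each $n\geq1$ there is a list $H_n=(\pi_1,\dots,\pi_N)$ of functions $\{0,1\}^n\to\{0,\dots,n-1\}$, which can be constructed and evaluated in time polynomial in $n$, with the following property. For all $b_1,\dots,b_N\in\{0,\dots,n-1\}$, the set*
$$\{y\in\{0,1\}^n:\ \pi_k(y)\ne b_k\text{ for all }k\}$$
*has at most $2n^2$ elements and can be computed in time polynomial in $n$.*

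*Proof.* Put $s=2n^2+1$, and write $y_{\le i}$ for the integer with binary digits $y_1\dots y_i$. The list consists of the functions
$$y\mapsto\big((\alpha\, y_{\le i}+\beta)\bmod p\big)\bmod n,$$
where $1\le i\le n$, $p$ is one of the first $ns^2$ primes that are at least $n$, and $0\le\alpha,\beta<p$. These primes are polynomially bounded. Call $i$ the *level* of the function.

We claim that any $s$ distinct words of length $i$ are mapped onto $\{0,\dots,n-1\}$ by some function of level $i$. Each of their $\binom s2$ differences has fewer than $n$ prime factors. So the words are distinct modulo one of our primes $p$.

Choose $\alpha,\beta$ uniformly at random. The $s$ function values are pairwise independent, and each equals a given $b$ with the same probability $\rho\ge\lfloor p/n\rfloor/p\ge1/(2n)$. By Chebyshev's inequality, $b$ is missed with probability at most $1/(s\rho)\le 2n/s$. Hence some value is missed with probability at most $2n^2/s<1$, which proves the claim.

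Let $Y_i$ be the set of words of length $i$ that avoid the excluded value of every function of level at most $i$. By the claim, $|Y_i|<s$. We compute $Y_{i+1}$ by testing both extensions of each word in $Y_i$, and return $Y_n$. ∎

## 3. Model-complete cores

Fix a set $\mathcal W$ of pairs $(w,y)$ of binary words with $|y|=|w|\ge1$. Call $y$ a *witness* for $w$ if $(w,y)\in\mathcal W$, and let $L$ be the set of words that have a witness. For now we make no assumption on the complexity of $\mathcal W$.

A *configuration* labels each cell of $\mathbb Z^2$ with one of the symbols $\#,0,1,g,*,\square$. The first four are *letters*, and a cell labelled $*$ is *marked*. For a cell $c$ labelled $g$, put
$$\mathrm{gap}(c)=\{j\in\mathbb N:\ c+(0,2^j)\text{ is not marked}\}.$$
Call $c$ *lit* if $\mathrm{gap}(c)\ne\mathbb N$. A *block* for a nonempty binary word $w$ is a horizontal run of cells spelling $\#w\#g^N$, where $H_{|w|}=(\pi_1,\dots,\pi_N)$. Distinct blocks have no $g$-cell in common.

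Let $X$ be the set of configurations that satisfy the following conditions.

- **(X1)** All letters lie in one row.
- **(X2)** Every lit cell $c$ has $|\mathrm{gap}(c)|\le1$.
- **(X3)** If the $g$-cells $c_1,\dots,c_N$ of a block for $w$ are all lit, then $w$ has a witness $y$ such that $\mathrm{gap}(c_k)=\{\pi_k(y)\}$ for all $k$.

The set $X$ is invariant under translations. Every configuration outside $X$ has a finite part that occurs in no member of $X$. For (X3), this is because, given (X2), the equation $\mathrm{gap}(c_k)=\{j\}$ for a lit cell only says that one particular cell is unmarked.

Regard a configuration as a structure with the horizontal and vertical successor relations $S_1,S_2$ and a unary relation $P_a$ for each symbol $a$. Let $\mathfrak A$ be the disjoint union of $2^\omega$ copies of each member of $X$, expanded by $\ne$. Let $R$ be its set of lit cells. For $v\in\mathbb Z^2$, the translation $x\mapsto x+v$ is pp-definable.

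**Lemma 3.1.** *$\mathfrak A$ is saturated of cardinality $2^\omega$, and $\mathrm{Th}(\mathfrak A)$ is a model-complete core theory.*

*Proof.* In every model of $\mathrm{Th}(\mathfrak A)$, the relations $S_1,S_2$ define a free action of $\mathbb Z^2$, and each orbit carries a member of $X$. Every finite pattern that occurs in $X$ occurs infinitely often in the model. So an $\omega$-saturated model contains infinitely many copies of each member of $X$.

The isomorphisms between finite unions of orbits therefore form a back-and-forth system between any two $\omega$-saturated models. It follows that every formula is equivalent to a Boolean combination of formulas $P_a(x+v)$ and $x+v=x'$. These are pp-formulas. Their negations are equivalent to ep-formulas, because the $P_a$ partition the domain and $\neq$ is in the signature. Thus the theory is a model-complete core theory.

By this description of the formulas, a complete 1-type over a set $C$ either names a translate of an element of $C$, or prescribes a member of $X$ on an orbit disjoint from $C$. If $|C|<2^\omega$, both kinds are realized in $\mathfrak A$. ∎

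**Lemma 3.2.** *$\mathrm{CSP}(\mathfrak A)$ can be solved in polynomial time with an oracle for $\mathcal W$.*

*Proof.* Split an instance with $m$ variables into its connected components with respect to $S_1,S_2$. Different components can be sent to different copies, so disequalities between them may be ignored.

Within a component, compute the relative coordinates of the variables. Reject if these are inconsistent, if a cell receives two labels, or if a disequality joins two variables in the same cell. What remains is a *pattern*, that is, a finite partial labelling, whose cells are at distance at most $m$ from one another. We must decide whether it extends to a member of $X$.

Call a $g$-cell $c$ of the pattern *forced* if the pattern marks some cell $c+(0,2^j)$. The following conditions are necessary.

1. All letters lie in one row.
2. For each forced $c$, the pattern gives a label other than $*$ to at most one of the cells $c+(0,2^j)$.
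3. For each block of the pattern, say for $w$, whose $g$-cells $c_1,\dots,c_N$ are all forced, $w$ has a witness $y$ such that the pattern is consistent with $\mathrm{gap}(c_k)=\{\pi_k(y)\}$ for all $k$.

They are also sufficient. Choose a witness for each block in (3). Above each forced cell $c$, mark all unlabelled cells $c+(0,2^j)$, except for the gap prescribed by the chosen witness, if there is one. Label all remaining cells $\square$. This creates no letters, and the lit cells are exactly the forced ones. So the result lies in $X$.

It remains to check (3). Let $n=|w|$. If $2^n\le m$, try all $y$. Otherwise, choose for each $k$ a marked cell $c_k+(0,2^{b_k})$ of the pattern. Then $2^{b_k}\le m<2^n$, so $b_k<n$. Every suitable $y$ has $\pi_k(y)\ne b_k$ for all $k$. Lemma 2.3 lists the candidates, and we test each of them. ∎

**Theorem 3.3.** *For every $\mathcal W$, the structures $\mathfrak A$ and $\mathfrak B=(\mathfrak A,R)$ are saturated of cardinality $2^\omega$ and have model-complete core theories. Moreover:*

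1. *$R$ is first-order definable but not pp-definable in $\mathfrak A$, and $\mathrm{Pol}(\mathfrak A)=\mathrm{Pol}(\mathfrak B)$;*
2. *$\mathrm{CSP}(\mathfrak A)$ is polynomial-time Turing reducible to $\mathcal W$;*
3. *$L$ is polynomial-time many-one reducible to $\mathrm{CSP}(\mathfrak B)$.*

*Proof.* By (X2), the sets defined by $P_g(x)\wedge P_*(x+(0,2^j))$ exhaust $R$. By Lemma 2.2, $R$ is ep-definable and the polymorphisms agree. The properties in Lemma 3.1 pass to the definable expansion $\mathfrak B$.

Suppose that a pp-formula $\varphi(x)$ holds throughout $R$. Let $\gamma\in X$ have $g$ at the origin and $\square$ elsewhere. Obtain $\gamma_j\in X$ from $\gamma$ by marking all cells $(0,2^i)$ with $i\ne j$. The pattern of the component of $x$ in $\varphi$ fits every $\gamma_j$ at the origin. So it labels none of the cells $(0,2^i)$, and it also fits $\gamma$. Thus $\varphi$ holds at a cell that is not lit. This proves (1).

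Part (2) is Lemma 3.2. For (3), map $w$ to a horizontal path that spells $\#w\#$ and continues with $N$ variables constrained by $R$. By (X3), a solution yields a witness. Conversely, a witness $y$ yields a member of $X$ with this single block and gaps $\{\pi_k(y)\}$. ∎

Part (1) answers the question of [5]. The other two parts give the following.

**Corollary 3.4.** *There are saturated structures $\mathfrak A,\mathfrak B$ with model-complete core theories, the same first-order definable relations and the same finitary polymorphisms, such that $\mathrm{CSP}(\mathfrak A)$ is in P and $\mathrm{CSP}(\mathfrak B)$ is NP-complete. There is another pair with these structural properties for which, unconditionally, $\mathrm{CSP}(\mathfrak B)$ has no polynomial-time Turing reduction to $\mathrm{CSP}(\mathfrak A)$.*

*Proof.* For the first pair, let the witnesses for a propositional formula $w$ be its satisfying assignments, padded to length $|w|$. Membership in NP follows from Lemma 2.2.

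For the second pair, Baker, Gill and Solovay [1] give a set $O$ of binary words such that $\{1^n: O\text{ contains a word of length }n\}\notin\mathrm P^O$. Let the witnesses for $w$ be the words of length $|w|$ in $O$. Then $\mathrm{CSP}(\mathfrak A)$ is in $\mathrm P^O$ and $\mathrm{CSP}(\mathfrak B)$ is not. ∎

## 4. Linear constraints

Condition (X3) was imposed by decree. We now have to enforce a similar condition with finitely many linear formulas. The first step is to simulate sorts.

### 4.1. Gate systems

**Definition 4.1.** A *gate system* has finitely many sorts and finitely many *gates*. Each gate has inputs $x_1,\dots,x_r$ of specified sorts, where $r\geq0$, and is of one of two kinds.

- A *test* is a linear formula in the inputs.
- A *producer* also has an output $x_0$ of a specified sort. It is a formula $\psi\wedge(x_0=t_1\vee\dots\vee x_0=t_l)$, where $\psi$ is a linear formula in the inputs and the $t_i$ are affine terms in the inputs with integer coefficients.

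A *network* is a finite set of sorted variables together with gates applied to them, respecting sorts. We require that the variables can be ordered so that each is the output of some producer whose inputs come earlier. A variable may be the output of several producers. A *solution* is an assignment of integers that satisfies all the gates.

Number the sorts $1,\dots,s$ and put $M=4^{s+1}$. We represent an integer $x$ of sort $\sigma$ by the pair
$$(X,X')=(Mx+4^\sigma,\ Mx+2\cdot4^\sigma).$$
Let $\varphi$ be a gate whose variables $x_i$ have sorts $\sigma_i$. Obtain $\varphi^\circ$ by replacing each equation $\sum a_ix_i=b$ with $\sum a_i(X_i-4^{\sigma_i})=Mb$. Define
$$\widehat\varphi\ :=\ \bigvee_{i=1}^r(X_i=0\vee X_i'=0)\ \vee\ \Big(\varphi^\circ\wedge\bigwedge_i X_i'=X_i+4^{\sigma_i}\Big),$$
where the last conjunction includes $i=0$ for a producer. If $\varphi$ is positive, then so is $\widehat\varphi$. For a gate system $\mathcal G$, let $\widehat{\mathcal G}$ be the resulting linear language.

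**Lemma 4.2.** *For every abelian group $G\supseteq\mathbb Z$, the problem $\mathrm{CSP}(G;\widehat{\mathcal G})$ is polynomial-time many-one equivalent to the solvability of $\mathcal G$-networks. If each variable of a network is replaced by a pair and each gate $\varphi$ by $\widehat\varphi$, then the solutions in $G$ are exactly the representations of the solutions of the network.*

*Proof.* Call the numbers $2^t$ with $2\le t\le 2s+1$ *tags*. They are distinct and nonzero modulo $M$. If two tags satisfy $2^{t'}\equiv 2^t+4^\sigma\pmod M$, then the two sides are equal, since both lie between $0$ and $M$. Hence
$$2^t=4^\sigma\quad\text{and}\quad 2^{t'}=2\cdot4^\sigma.\tag{1}$$

Given an instance of the CSP, define *active* constraints and variables inductively. A constraint is active once all variables in its input positions are. A variable is active once it occupies an output position of an active constraint.

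We claim that in every solution, each active constraint satisfies the last disjunct of $\widehat\varphi$, and each of its pairs represents an integer of the appropriate sort. By induction, its input variables hold integers congruent to tags. These are nonzero, so the last disjunct holds. By (1), each input pair represents an integer of the right sort. The form of a producer then gives $X_0-4^{\sigma_0}\in M\mathbb Z$, so the output pair does too.

Each position of an active constraint thus prescribes a tag for its variable. Reject if some variable is prescribed two different tags. Otherwise write each active variable as $Mx+\text{tag}$. Identify the unknowns $x$ of any two variables that form a pair in an active constraint. The active constraints now form a network, with the variables ordered by their earliest activation.

A solution of the instance gives a solution of this network. Conversely, a solution of the network gives values to the active variables. Setting all other variables to $0$ satisfies the inactive constraints, since each has an inactive input.

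If the instance was obtained from a network, then everything is active and the procedure returns that network. This gives the reverse reduction and the last assertion. ∎

### 4.2. Programs and records

Fix $L\in\mathrm{NP}$. Choose a polynomial-time witness relation for $L$ in which the witnesses for $w$ have a length $n=n(w)\ge1$ given by a polynomial in $|w|$.

From $w$ we construct in polynomial time a Boolean circuit of fan-in two with input $y\in\{0,1\}^n$. One node says whether $y$ is a witness for $w$. For each $\pi$ in $H_n$ and each $h<n$, a separate node says whether $\pi(y)=h$. Let $a(y)$ list the values of all non-input nodes.

A *state* is a binary word $y\,a\,f_1f_2$, where $a$ has the length of $a(y)$ and $f_1,f_2$ are *flags*. We pad the circuit so that states have even length. The statement "$a=a(y)$ and $y$ is a witness" is a conjunction of *local conditions*, each on at most three coordinates.

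The *program* of $w$ is a sequence of steps $0,\dots,m$. They act on a register that initially holds a state.

1. Step $0$ reads $f_1$ and requires $f_1=1$.
2. For each local condition, one step reads its coordinates and both flags. It requires that the condition hold if $f_1=f_2=1$.
3. For each $\pi$ in $H_n$ there are up to $n$ *swaps*, followed by a *display step*. A swap reads and exchanges two coordinates of the $a$-part. The swaps move the bit for "$\pi(y)=h$" to position $h+3$ from the right, for every $h<n$. The display step reads and changes nothing. We say that it *displays* the last $n+2$ coordinates.
4. Step $m$ reads $f_2$ and requires $f_2=1$.

A register content is *admissible* for a step if it meets that step's requirement, if any. Each step reads at most five coordinates. The content before step $i$ is a fixed permutation of the initial state, and this permutation moves neither $y$ nor the flags.

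For $0\le i\le m+1$, define the *header* $\mathrm{hd}(w,i)$ as follows. Write $w$, and then $i$ in binary with a number of digits depending only on $w$. Double every bit, and end each of the two parts with $01$. No header is a prefix of another. A header for $w$ followed by a register content has an even length $\lambda$ that depends only on $w$.

Consider step $i$ and an admissible assignment to the coordinates that it reads. We define words $K,E,D\in\{-2,\dots,2\}^\lambda$. The header and the assignment fix some of the $\lambda$ positions, and $K,E$ are given by this table.

| position | fixed to $0$ | fixed to $1$ | displayed | other |
|---|---|---|---|---|
| $K$ | $-2$ | $2$ | $1$ | $0$ |
| $E$ | $-1$ | $1$ | $0$ | $0$ |

The word $D$ is the coordinatewise difference $\mathrm{hd}(w,i+1)u'-\mathrm{hd}(w,i)u$. Here $u$ is any content that extends the assignment, and $u'$ is the content after the step. This difference does not depend on the choice of $u$.

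List the triples of all admissible assignments as $(K_j,E_j,D_j)_{1\le j\le32}$, with repetitions if necessary. Add $3$ to every entry, and append the word $1^\lambda$ to the list. The result is a tuple of $k=97$ words over $\Delta=\{1,\dots,5\}$, which we call the *record* of step $i$ of $w$. Records can be recognized in polynomial time: read $(w,i)$ from $K_1$ and recompute.

### 4.3. The gates

Fix a deterministic machine with $\kappa\ge k$ stacks over $\Delta$ that recognizes records in polynomial time. It starts with its input on the first $k$ stacks and the others empty, and it restores these contents before accepting. Each instruction pushes a letter, pops a specified letter, or checks that a stack is empty, and then moves to a specified control state. Such a machine exists by the usual simulation of tapes by stacks.

Put $B=6^\kappa$. For a word $u=u_1\dots u_t$ of integers, let $[u]=\sum_i u_iB^{t-i}$. A word over $\Delta$ is determined by its value. The linear map
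$$\langle x_1,\dots,x_\kappa\rangle=\sum_i6^{i-1}x_i$$
is injective on tuples of such values, because each base-$B$ digit of the sum lists the corresponding digits of the $x_i$ in base $6$. Omitted arguments are $0$. The top of a stack is its last letter.

**Data.** There is a sort $\mathsf{Word}$, with producers that output $0$ and that map $x$ to $Bx+d$, for each $d\in\Delta$. There is also a sort for each control state. One producer maps $x_1,\dots,x_k$ of sort $\mathsf{Word}$ to $\langle x_1,\dots,x_k\rangle$ in the sort of the initial control state.

Each instruction on stack $i$ gives a producer. Its inputs are $v$, in the sort of the old control state, and $\bar x=(x_1,\dots,x_\kappa)$, of sort $\mathsf{Word}$. Its output has the sort of the new control state. Write $\bar x^{+}$ for $\bar x$ with $x_i$ replaced by $Bx_i+d$.

| instruction | condition $\psi$ | output |
|---|---|---|
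| push $d$ | $v=\langle\bar x\rangle$ | $\langle\bar x^+\rangle$ |
| pop $d$ | $v=\langle\bar x^+\rangle$ | $\langle\bar x\rangle$ |
| check empty | $v=\langle\bar x\rangle\wedge x_i=0$ | $v$ |

There are two more data sorts. The sort $\mathsf{Count}$ has producers that output $0$ and that map $t$ to $t+1$. The sort $\mathsf{Pow}$ has a producer that outputs $1$. Its second producer takes $c$ of sort $\mathsf{Pow}$ and $t$ of sort $\mathsf{Count}$, requires $t=Bc$, and outputs $t$.

**Lemma 4.3.** *In a network, at most one assignment to the variables of the data sorts satisfies their producers. It can be computed, or shown not to exist, in polynomial time. It has the following properties.*

1. *If $v$ has the sort of the accepting control state, $x_1,\dots,x_k$ have sort $\mathsf{Word}$, and $v=\langle x_1,\dots,x_k\rangle$, then the $x_i$ are the values of the words of a record.*
2. *Every variable of sort $\mathsf{Pow}$ has a value $B^h$ that is at most the number of variables.*

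*Conversely, for every record a solvable network that produces such $v,x_1,\dots,x_k$ can be built in polynomial time. Every $B^h$ is produced in sort $\mathsf{Pow}$ by some solvable network.*

*Proof.* Each of these producers determines its output, whose bit length exceeds that of its longest input by at most a constant. Evaluate the variables in order, and then check all the producers.

By induction, variables of sort $\mathsf{Word}$ hold values of words over $\Delta$. By injectivity of $\langle\cdot\rangle$, a variable in the sort of a control state holds the code of stack contents that are reachable in that control state from some input. This gives (1).

For (2), a value $B^h$ with $h\geq 1$ requires variables of sort $\mathsf{Count}$ with all the values $0,\dots,B^h$. For the converse, write out the accepting run or the counter. ∎

**Trees.** There are three further sorts $\mathsf P,\mathsf Q,\mathsf R$. Each has a *root* producer, which outputs $\mu=5,10,5$ respectively. Each also has a *child* producer, which maps $x$ to one of the four values
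$$B^2x+Bb+b',\qquad b,b'\in\{0,1\}.$$
A variable of such a sort therefore holds $\mu B^{|u|}+[u]$ for a unique binary word $u$ of even length. We say that it *carries* $u$.

**Tests.** The test $\mathrm{Step}$ has inputs $v,x_1,\dots,x_k$ with sorts as in Lemma 4.3(1). It also has inputs $p,p'$ of sort $\mathsf P$, $q$ of sort $\mathsf Q$, and $r$ of sort $\mathsf R$.

When the $x_i$ hold a record, we have $x_k=[1^\lambda]$. Hence $B^\lambda=(B-1)x_k+1$, and each of $[K_j],[E_j],[D_j]$ equals $x_i-3x_k$ for the appropriate $i$. We use these symbols as abbreviations for those affine terms, and define
$$\mathrm{Step}:\quad v=\langle x_1,\dots,x_k\rangle\ \wedge\ \bigvee_{j=1}^{32}\Big(r+p-2q+10B^\lambda=[K_j]\ \wedge\ p'=p+[D_j]\Big).$$
The test $\mathrm{Step}^{\ne}$ has one more input $c$, of sort $\mathsf{Pow}$. It is obtained by adding to the $j$th disjunct the conjunct
$$p-q+5B^\lambda-[E_j]\ \ne\ B^2c+B+1.\tag{2}$$

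Let $\mathcal G$ consist of all the producers and $\mathrm{Step}$. Let $\mathcal G^{\ne}$ consist of all the producers and $\mathrm{Step}^{\ne}$.

**Lemma 4.4.** *Suppose that the $x_i$ hold the record of step $i$ of $w$, that $v=\langle x_1,\dots,x_k\rangle$, and that $p,p',q,r$ carry words. Then $\mathrm{Step}$ holds iff there is an admissible content $u$, which the step turns into $u'$, such that:*

- *$p$ carries $\mathrm{hd}(w,i)u$, and $p'$ carries $\mathrm{hd}(w,i+1)u'$;*
- *$q$ carries the word of $p$ with the header and the read coordinates complemented, and the displayed coordinates set to $0$;*
- *$r$ carries the word of $p$ with the displayed coordinates complemented.*

*In this case, $\mathrm{Step}^{\ne}$ with $c=B^h$ fails exactly when the step is a display step and the displayed part of $u$ has value $B^{h+2}+B+1$.*

*Proof.* Collect the coefficient of each power of $B$ in $r+p-2q+10B^\lambda-[K_j]$. The letters of the four words contribute between $-4$ and $4$. The leading terms of $r$, $p$ and $-2q$, and the term $10B^\lambda$, contribute $5,5,-20,10$, each to one power.

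All coefficients have absolute value at most $24<B$. So the sum vanishes iff every coefficient does. A nonempty proper subfamily of $5,5,-20,10$ has a sum of absolute value at least $5$. Hence all four must belong to the same power, and $p,q,r$ carry words of length $\lambda$.

The remaining equations concern single positions. Their solutions in bits are as follows.

| entry of $K_j$ | bits of $(p,q,r)$ |
|---|---|
| $-2$ | $(0,1,0)$ |
| $2$ | $(1,0,1)$ |
| $1$ | $(0,0,1)$ or $(1,0,0)$ |
| $0$ | $(0,0,0)$ or $(1,1,1)$ |

This is the stated description of $p,q,r$, for a content $u$ that extends the $j$th assignment. The equation $p'=p+[D_j]$ then gives the description of $p'$. The table also shows that the left side of (2) is the value of the displayed part of $u$, which is $0$ if nothing is displayed. ∎

### 4.4. Solving arbitrary networks

We now analyse all networks, including those that share variables in unintended ways.

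**Proposition 4.5.** *Solvability of $\mathcal G$-networks is polynomial-time Turing reducible to $L$, and $L$ is polynomial-time many-one reducible to it. Solvability of $\mathcal G^{\ne}$-networks is in P.*

*Proof.* The first four stages apply to both systems.

(Data.) Evaluate the data sorts by Lemma 4.3, and check the equation $v=\langle x_1,\dots,x_k\rangle$ of each test. Reject if anything fails. Each test is now labelled by a step $(w,i)$. In $\mathcal G^\ne$ it is also labelled by the exponent $h$ of its input $c$.

(Trees.) In each of the sorts $\mathsf P,\mathsf Q,\mathsf R$, identify all outputs of the root producer. Then repeatedly identify any two variables that have a common child. This preserves solutions, since a child determines its parent. Reject if a root has a parent.

Every variable of these sorts is reachable from the root and has at most one parent. So each sort that occurs now forms a rooted tree. The assignments that satisfy its producers correspond to the labellings of its edges by words of length two. By Lemma 4.4, we may reject unless the four tree variables of each test have depth $\lambda/2$, for the $\lambda$ of that test.

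(Agreement conditions.) By Lemma 4.4, the four words of a test $\tau$ are determined by one admissible register content. Undoing the earlier swaps of the program turns this content into a state $z_\tau$.

A choice of states that satisfies the individual tests extends to a solution iff the following holds. Whenever two arguments of tests lie in the same tree, and their closest common ancestor has depth $d$, their words agree on the first $2d$ letters. Indeed, the words then label the edges above these arguments consistently, and the other edges can be labelled arbitrarily.

Suppose that the two words have different headers (complemented headers, in sort $\mathsf Q$). Neither header is a prefix of the other, so the condition does not depend on the states. We check it, and reject if it fails.

Suppose that the headers are equal. Then the two tests $\tau,\tau'$ belong to the same $w$, and their step numbers differ by at most one. Both words arise from their states by the same permutation, complementation and erasure of coordinates. So the condition says that $z_\tau$ and $z_{\tau'}$ agree on a computable set $J$ of coordinates. This set has one of three forms:

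- **(a)** an initial segment of the coordinates of $y$;
- **(b)** a set that contains all coordinates of $y$ and neither flag;
- **(c)** the set of all coordinates.

To see this, recall that $y$ comes first and is never moved or displayed. A proper prefix of even length contains neither flag. A whole word gives (c), except for the $\mathsf Q$-word of a display step. There the flags are erased, so it gives (b).

(Clusters.) Join two tests if they are subject to a condition of form (c), and call the connected components *clusters*. All tests of a cluster have the same $w$ and must have the same state. Their step numbers form an interval. Call the cluster *complete* if this interval is $\{0,\dots,m\}$.

For a complete cluster $C$, let $Y_C$ be the set of witnesses $y$ for $w$ such that $\pi(y)\ne h$ whenever $C$ contains a $\mathrm{Step}^\ne$ test with exponent $h$ at the display step of $\pi$. For any other cluster, let $Y_C=\{0,1\}^n$.

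**Claim.** *The network is solvable iff there are words $y_C\in Y_C$ that satisfy all agreement conditions restricted to the coordinates of $y$.*

Suppose that the network has a solution. In a complete cluster, steps $0$ and $m$ force both flags to be $1$. All local conditions must then hold. So the state is $y\,a(y)\,11$ for a witness $y$. The display step of $\pi$ shows the value $B^{\pi(y)+2}+B+1$, and Lemma 4.4 gives $y\in Y_C$.

Conversely, give each cluster $C$ the state $y_C\,a(y_C)\,f_1f_2$. Choose the flags to be $11$ if $C$ is complete, $10$ if it is incomplete and contains step $0$, and $01$ otherwise. The tests of a complete cluster hold by the definition of $Y_C$. In an incomplete cluster, steps $0$ and $m$ are satisfied where they occur. The other requirements are vacuous there, and (2) holds because the flags are not $11$. Conditions (a) and (c) hold by construction. A condition (b) forces the two words $y_C$ to be equal, and hence also the two words $a(y_C)$. This proves the claim.

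(The system $\mathcal G$.) For a complete cluster, $Y_C$ is now the set of all witnesses for $w$. Agreement conditions only join clusters with the same $w$, and these can all be given the same word. So the network is solvable iff every $w$ that has a complete cluster lies in $L$. This is the Turing reduction.

For the reduction from $L$, take variables $p_0,\dots,p_{m+1}$, and variables $q_i,r_i$ for $0\le i\le m$. Produce each by its own path of depth $\lambda/2$. Produce the record of each step $i$ of $w$, and apply $\mathrm{Step}$ to it and to $p_i,p_{i+1},q_i,r_i$. This network passes all the checks above and has a single cluster, which is complete. It is therefore solvable iff $w\in L$.

(The system $\mathcal G^\ne$.) Treat each $w$ separately, and let $\nu$ be the number of variables of the given network. We first list $Y_C$ for each complete cluster $C$.

If $2^n\le\nu$, try all words. Otherwise, Lemma 4.3(2) shows that every exponent satisfies $B^h\le\nu<2^n$, so $h<n$. Since $C$ contains the display step of every $\pi$ in $H_n$, it excludes a value below $n$ for each of them. Lemma 2.3 gives at most $2n^2$ candidates, and we test each of them.

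The remaining conditions all say that two words $y_C$ share a prefix of a given length. For $0\le t\le n$, let $\sim_t$ be the equivalence relation on clusters generated by the conditions of length at least $t$. Then $\sim_{t+1}$ refines $\sim_t$.

For a $\sim_t$-class $U$, let $F_t(U)$ be the set of words of length $t$ that occur as the common prefix in some valid choice of $(y_C)_{C\in U}$. We have $F_n(U)=\bigcap_{C\in U}Y_C$. For $t<n$, a word $u$ lies in $F_t(U)$ iff every $\sim_{t+1}$-class $U'\subseteq U$ has $u0$ or $u1$ in $F_{t+1}(U')$.

If $U$ contains no complete cluster, then $F_t(U)=\{0,1\}^t$, and we only record this fact. Otherwise $F_t(U)$ consists of prefixes of listed words. So all these sets can be computed in polynomial time. We accept iff no $F_0(U)$ is empty. ∎

The main theorem now follows.

**Theorem 4.6.** *For every $L\in\mathrm{NP}$ there are linear languages $\Gamma_L$ and $\Gamma_L^{\ne}$, which differ in one formula, such that $\Gamma_L$ is positive and the following hold over every abelian group $G\supseteq\mathbb Z$.*

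1. *$\mathrm{CSP}(G;\Gamma_L)$ is in NP and is polynomial-time Turing equivalent to $L$. The reduction from $L$ is many-one.*
2. *$\mathrm{CSP}(G;\Gamma_L^\ne)$ is in P.*
3. *Every relation of $(G;\Gamma_L)$ is exhausted by relations that are pp-definable in $(G;\Gamma_L^\ne)$. In particular, $\mathrm{Pol}(G;\Gamma_L^\ne)\subseteq\mathrm{Pol}(G;\Gamma_L)$.*

*Proof.* Let $\Gamma_L=\widehat{\mathcal G}$ and $\Gamma_L^\ne=\widehat{\mathcal G^\ne}$, with the same numbering of sorts. Lemma 4.2 and Proposition 4.5 give (2) and the reductions in (1). Membership in NP will follow from (2), (3) and Lemma 2.2.

For (3), we need only consider the relation $R$ defined by $\widehat{\mathrm{Step}}$. By Lemmas 4.2 and 4.3, the pair that represents $B^h$ in sort $\mathsf{Pow}$ is pp-definable in $(G;\Gamma_L^\ne)$. Substitute it for the input $c$ of $\widehat{\mathrm{Step}^\ne}$, and call the resulting pp-definable relation $R_h$. Both entries of the pair are nonzero, so $R_h\subseteq R$.

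Take any tuple of $R$, with arbitrary entries in $G$. If one of its entries is $0$, then it lies in every $R_h$. Otherwise it satisfies the last disjunct of $\widehat{\mathrm{Step}}$, by way of some index $j\le 32$. For this $j$, the translation of (2) says that an element of $G$ determined by the tuple differs from $MB^{h+2}$. This fails for at most one $h$. So the $R_h$ exhaust $R$. ∎

### 4.5. Tightness of Theorem 4.6

Over $\mathbb R$, the disequality in (2) cannot be avoided. For positive languages, finitary polymorphisms do determine the complexity.

**Proposition 4.7.** *Let $\Gamma$ be a positive linear language, and let $R$ be defined over $\mathbb R$ by a positive linear formula. If $\mathrm{Pol}(\mathbb R;\Gamma)$ preserves $R$, then $R$ is pp-definable in $(\mathbb R;\Gamma)$.*

*Proof.* As in [5], we count false as a pp-formula, so we may assume $R\neq\emptyset$. Write $R=V_1\cup\dots\cup V_l$ with nonempty rational affine subspaces $V_i$. Choose $\bar a_i\in V_i$ lying in no smaller rational affine subspace.

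Every pp-definable relation is a finite union of rational affine subspaces, and such unions satisfy the descending chain condition. So there is a least pp-definable relation $S$ that contains all the $\bar a_i$. Their choice gives $R\subseteq S$. By Lemma 2.1, every tuple of $S$ is the image of $(\bar a_1,\dots,\bar a_l)$ under a polymorphism. Hence $S\subseteq R$. ∎

The jump from P to NP-completeness is also the largest possible one, by a standard preservation argument.

**Proposition 4.8.** *Let $\mathfrak A$ be infinite and saturated, with $\mathrm{CSP}(\mathfrak A)$ in NP. If $R$ is first-order definable in $\mathfrak A$ and preserved by $\mathrm{Pol}(\mathfrak A)$, then $\mathrm{CSP}(\mathfrak A,R)$ is in NP.*

*Proof.* Let $\bar a\in R$. By Lemma 2.1, every tuple that satisfies all pp-formulas true of $\bar a$ lies in $R$. By saturation, one such formula already defines a subset of $R$. By saturation again, finitely many of these subsets cover $R$. An algorithm can guess one of them for each $R$-constraint. ∎

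## 5. Applications

Throughout this section, $G$ is any abelian group that contains $\mathbb Z$.

**Corollary 5.1.** *There are linear languages $\Gamma\subseteq\Gamma'$ such that $(G;\Gamma)$ and $(G;\Gamma')$ have the same finitary polymorphisms and the same first-order definable relations, while $\mathrm{CSP}(G;\Gamma)$ is in P and $\mathrm{CSP}(G;\Gamma')$ is NP-complete. For $G=\mathbb R$, both templates are saturated and uncountably categorical.*

*Proof.* Take $L=\mathrm{SAT}$, $\Gamma=\Gamma_L^\ne$ and $\Gamma'=\Gamma_L^\ne\cup\Gamma_L$. Apply Theorem 4.6 and Lemma 2.2. ∎

Exhaustion by given pp-formulas is expressed by first-order sentences. So the finitary polymorphisms of these two templates also agree in every elementary extension of $(G;\Gamma')$, including those constructed in [5].

**Corollary 5.2.** *If $\mathrm P\ne\mathrm{NP}$, then there is a positive linear language $\Gamma$ such that $\mathrm{CSP}(G;\Gamma)$ is in NP, but is neither in P nor NP-complete.*

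*Proof.* If $\mathrm P\ne\mathrm{NP}$, then some $L\in\mathrm{NP}\setminus\mathrm P$ is not NP-hard under polynomial-time Turing reductions [17]. Take $\Gamma=\Gamma_L$. ∎

The failure of dichotomy is inherited by every larger class of templates. This includes the reducts of Presburger arithmetic and of the real and complex fields.

**Corollary 5.3.** *If $\mathrm P\ne\mathrm{NP}$, then it is undecidable whether a given positive linear language $\Gamma$ has $\mathrm{CSP}(G;\Gamma)$ in P.*

*Proof.* The language $\Gamma_L$ can be computed from a verifier for $L$ with an explicit polynomial time bound. Given a Turing machine, let $L$ consist of the satisfiable formulas $w$ such that the machine halts on empty input within $|w|$ steps. If the machine never halts, then $L$ is empty and the CSP is in P. Otherwise $L$ differs from SAT on finitely many words, and the CSP is NP-complete. ∎

## 6. Concluding remarks and open problems

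For saturated templates of cardinality $2^\omega$ with the same definable relations, the polymorphisms of arity $\omega$ determine the complexity of the CSP [5]. We have shown that the finitary ones do not, even for model-complete cores. Unless P = NP, they also fail for the reducts of $(\mathbb R;+,1)$. For positive linear languages over $\mathbb R$ they do suffice, but those languages already realize every polynomial-time Turing degree in NP.

We leave two questions.

- The cores of Section 3 have $2^\omega$ types, and Section 4 does not produce cores. Do finitary polymorphisms determine the complexity for saturated templates whose theory is both uncountably categorical and a model-complete core theory?
- Our linear languages let a variable switch off constraints by taking the value $0$, and the relation $\ne$ would allow an instance to prevent this. Is there a complexity dichotomy for the reducts of $(\mathbb R;+,1)$ that contain $\ne$?
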